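# Minimum variance portfolios in nearly singular vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the long-only minimum variance portfolio can be learned in a nonparametric vector autoregression whose volatility matrix may be arbitrarily close to singular. The number of assets is fixed and the innovations have four moments. Mean and volatility have known Hölder smoothness $s$ in a state of dimension $D$.

At a fixed state, under two-sided bounds on the design density, the minimax excess variance is of order $n^{-s/(s+D)}$ for $s\le2$. For $s>2$ it is of order $(n\log n)^{-1/2}$ if $D=2$, and $n^{-s/(2s+D-2)}$ if $D\ge3$. A local polynomial estimator with a peaked kernel attains these rates. For two series and one lag, the bound $(n\log n)^{-1/2}$ already holds in a two-parameter ARCH model.

Averaged over the visits to a ball, the minimax rate is $n^{-s/(s+D)}$ for every $s$. In the regression version of the model, with $s>2$ and at least three assets, this rate cannot be reached by plugging in a volatility estimator that is quadratic in the returns. Both minimax rates are also found for every known lower bound in $[0,1]$ on the eigenvalues.

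## 1. Nearly singular vector autoregression

Volatility matrices are often estimated in order to form portfolios. Some of the assets may be close substitutes, such as two currencies in a managed band. Their spread is then almost riskless in some states of the market, and the volatility matrix is almost singular there.

Härdle, Tsybakov and Yang (1998), henceforth HTY, studied the conditional heteroscedastic autoregressive nonlinear (CHARN) model

$$Y_i=f(X_i)+\Sigma^{1/2}(X_i)\xi_i\in\mathbb R^d,\qquad X_i=(Y_{i-1}^{\mathrm T},\dots,Y_{i-m}^{\mathrm T})^{\mathrm T}\in\mathbb R^D,\quad D=md.\tag{1.1}$$

They proved asymptotic normality of a local linear estimator of $\Sigma(x)$ at the rate $n^{-2/(4+D)}$, and related the model to efficient portfolios with nonnegative weights. Their assumption (A3) keeps the eigenvalues of $\Sigma$ away from zero on compact sets. Yet the parametric model with which they compare their exchange rate estimates, $\Sigma(z)=\sigma zz^{\mathrm T}$, is singular everywhere. Later volatility estimators include those of Fan and Yao (1998), Yin et al. (2010), Chen and Leng (2016) and Petersen et al. (2019). Brandt (1999) estimated conditional portfolios by kernel methods.

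Let $d\ge2$ and $\mathcal W=\{w\in\mathbb R^d:w_j\ge0,\ \sum_j w_j=1\}$. The *regret* of a portfolio $w$ in the state $z$ is its excess variance

$$R(w,z)=w^{\mathrm T}\Sigma(z)w-\min_{w'\in\mathcal W}w'^{\mathrm T}\Sigma(z)w'.$$

Two bounds are standard for plug-in portfolios. Under a fixed eigenvalue bound the regret is quadratic in the estimation error, which gives $n^{-2s/(2s+D)}$ for smoothness $s$. Without such a bound, the ban on short sales still limits the regret to twice the largest entrywise error (Fan et al., 2012; see also Jagannathan and Ma, 2003). This gives $n^{-s/(2s+D)}$. For the fragility of unconditional minimum variance portfolios, see Ovalle et al. (2026).

We show that without an eigenvalue bound the minimax regret lies strictly between these two rates. Under the conditions of Section 3, which include a design condition for the middle column, its order is as follows.

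| | At a fixed state | Averaged over visits to a ball |
|---|---|---|
| $s\le2$ | $n^{-s/(s+D)}$ | $n^{-s/(s+D)}$ |
| $s>2,\ D=2$ | $(n\log n)^{-1/2}$ | $n^{-s/(s+2)}$ |
| $s>2,\ D\ge3$ | $n^{-s/(2s+D-2)}$ | $n^{-s/(s+D)}$ |

The change at $s=2$ has a simple cause. A spread with variance $t$ at $x$ may have variance $t+|u|^2$ at $x+u$, however smooth $\Sigma$ is. The information about its covariance with the market is then proportional to $n\int(t+|u|^2)^{-1}\mathrm du$. In the plane, all scales between $\sqrt t$ and the bandwidth contribute equally, so a wider window gains only a logarithm.

The closest earlier results known to us concern small values of a density. Birgé (1986) found the exponent $s/(s+1)$ for squared Hellinger loss. Patschkowski and Rohde (2016) obtained pointwise rates for $s\le2$ that improve to the exponent $s/(s+D)$ where the density is small. Ray and Schmidt-Hieber (2016) treated $s>2$ under a flatness condition that excludes quadratic zeros. Here such zeros are allowed, and they determine the rate. The exponent for $D\ge3$ is analogous to those for degenerate designs in Gaïffas (2005).

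We also consider the *regression version* of (1.1). There the $X_i$ are i.i.d. uniform on the unit ball $U$ centered at $x$, they are independent of $\{\xi_i\}$, and $D\ge1$ is arbitrary.

Section 2 defines two portfolio rules and Section 3 states the theorems. Section 4 specializes to two exchange rates. All proofs are in Section 5.

## 2. The estimators

We observe $(X_i,Y_i)$, $i=1,\dots,n$. In (1.1) the initial state $X_1$ is a fixed vector. Fix $x\in\mathbb R^D$ and put $U=\{z:|z-x|\le1\}$ and $u_i=X_i-x$. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the Frobenius norm. The rules use the smoothness $s>0$ and an eigenvalue bound $\lambda\in[0,1]$. The choice $\lambda=0$ assumes nothing about the eigenvalues.

Put $r=\min(s,2)$ and $\ell=\lceil s\rceil-1$, and define

$$K(u)=\frac{I(|u|\le h)}{t+|u|^r},\qquad V=V(t,h)=\int K(u)\,\mathrm du.\tag{2.1}$$

Kernels with a pole have been used for interpolation (Devroye et al., 1998; Belkin et al., 2019). In (2.1), $1/K$ is the largest order that the variance of a nearly riskless spread can reach.

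The function $t\mapsto t^2V(t,t^{1/s})$ increases strictly from zero. Define $\delta_n$, and then $t$, $h$ and $\psi_n$, by

$$n\delta_n^2V(\delta_n,\delta_n^{1/s})=1,\qquad t=\max(\lambda,\delta_n),\qquad nh^{2s}V(t,h)=1,$$

$$\psi_n(\lambda)=\frac{h^{2s}}t=\frac1{ntV}.\tag{2.2}$$

For large $n$ we have $h^s\le t\le1$, with $h^s=t=\psi_n$ when $t=\delta_n$. In particular $t-\lambda\le\psi_n\le1$ and $\psi_n(0)=\delta_n$.

As $\delta\to0$, $V(\delta,\delta^{1/s})$ is of order $\delta^{D/s-1}$ if $s\le2$. If $s>2$, its order is $\delta^{-1/2}$, $\log(1/\delta)$ or $\delta^{(D-2)/s}$, according as $D=1$, $D=2$ or $D\ge3$. Hence

$$\delta_n\asymp\begin{cases}n^{-s/(s+D)},&s\le2,\\ n^{-2/3},&s>2,\ D=1,\\ (n\log n)^{-1/2},&s>2,\ D=2,\\ n^{-s/(2s+D-2)},&s>2,\ D\ge3.\end{cases}\tag{2.3}$$

Let $W_i$ be the weights that give the intercept of a polynomial of degree $\ell$ in $u_i$, fitted by least squares with weights $K(u_i)$. Our first rule is

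$$\hat f=\sum_iW_iY_i,\qquad\hat\Sigma=\sum_iW_iY_iY_i^{\mathrm T}-\hat f\hat f^{\mathrm T},\qquad\hat w=\arg\min_{w\in\mathcal W}w^{\mathrm T}\hat\Sigma w.\tag{2.4}$$

We set $\hat\Sigma=0$ if the fit is not unique, and always break ties lexicographically. The matrix $\hat\Sigma$ has the same form as the estimator of HTY, and it need not be positive semidefinite.

The second rule is sequential. Put

$$\bar t=\max(\lambda,n^{-s/(s+D)}),\qquad\bar h=(\bar t/n)^{1/(2s+D)},$$

$$\bar\psi_n(\lambda)=\frac{\bar h^{2s}}{\bar t}=\frac1{n\bar h^D}=\min\{n^{-s/(s+D)},\ \lambda^{-D/(2s+D)}n^{-2s/(2s+D)}\}.\tag{2.5}$$

Again $\bar h^s\le\bar t$ and $\bar t-\lambda\le\bar\psi_n$.

A Hölder ball of order $s$ on $U$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-D/s})$ elements (Kolmogorov and Tikhomirov, 1961). Let $(f_k,\Sigma_k)$, $k=1,\dots,N$, be such a net inside the class (B2) below, with $\varepsilon=\bar h^s$. Let $w_k(z)$ minimize $w^{\mathrm T}\Sigma_k(z)w$ over $\mathcal W$. Starting from $\pi_{1k}=1/N$, define probability vectors $\pi_i$ by

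$$\mathcal L_{ik}=\{w_k(X_i)^{\mathrm T}(Y_i-f_k(X_i))\}^2I(X_i\in U),\qquad\Delta_{ik}=\mathcal L_{ik}-\sum_j\pi_{ij}\mathcal L_{ij},$$

$$\pi_{i+1,k}\propto\pi_{ik}\exp(-\eta\Delta_{ik}-\eta^2\Delta_{ik}^2).\tag{2.6}$$

Here $\eta>0$ is a small constant. When $X_i\in U$, the rule holds the portfolio $\hat w_i=\sum_k\pi_{ik}w_k(X_i)$.

Aggregating over a net follows Yang and Barron (1999), and the second-order term follows Audibert (2009) and Wintenberger (2017). This rule serves to identify the rate; it is not computationally efficient.

## 3. The asymptotic results

Let $\mathcal F_i$ be the $\sigma$-algebra generated by $X_1,\dots,X_i$ and $Y_1,\dots,Y_{i-1}$. Fix $L\ge1$ and an integer $q\ge1$. We use three conditions.

**(B1)** The $\xi_i$ are i.i.d. with mean zero, identity covariance and $E|\xi_i|^4\le L$.

**(B2)** On $U$, the entries of $f$ and $\Sigma$ and their partial derivatives up to order $\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$. Moreover $\Sigma(z)\succeq\lambda I_d$ on $U$.

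**(B3)** There is a Borel set $\mathcal K$ with $P(\#\{i\le n:X_i\in\mathcal K\}<n/2)\le L/n$ for which the following holds. For $i>q$, the conditional law of $X_i$ given $\mathcal F_{i-q}$ has a density on $U$ that is at most $L$, and at least $1/L$ when $X_{i-q}\in\mathcal K$.

Condition (B1) does not require a density or independent coordinates. Condition (B3) is a quantitative counterpart of the ergodicity and the positive stationary density used by HTY. Once $\Sigma$ may degenerate, the process need not visit a neighborhood of $x$, so some such condition is necessary. It holds in the regression version when $L$ is large.

Let $\mathcal P(\lambda)$ be the set of models satisfying (B1) and (B2), and let $\mathcal P^*(\lambda)$ be the subset that also satisfies (B3). The constants $c,C,n_0$ may depend on $x,s,d,D,L,q$, but not on $n$ or $\lambda$. In all lower bounds over these classes we assume $L\ge L_0(x,s,d,D)$ and, for (1.1), $q\ge m+1$. The lower bounds use only Gaussian models with infinitely differentiable, strictly positive definite volatility. These models vary with $n$.

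**Theorem 1.** *In model (1.1) and in its regression version, for $n\ge n_0$ and all $\lambda\in[0,1]$,*

$$c\,\psi_n(\lambda)\le\inf_{\tilde w}\sup_{\mathcal P^*(\lambda)}ER(\tilde w,x)\le\sup_{\mathcal P^*(\lambda)}ER(\hat w,x)\le C\psi_n(\lambda).$$

*The infimum is over all estimators with values in $\mathcal W$, and $\hat w$ is the rule (2.4). For $\lambda=0$ the rate is (2.3).*

For $s\le2$ one has $\psi_n\asymp\bar\psi_n$. For $s>2$ this remains true when $\lambda\ge n^{-2/(2s+D-2)}$. In the range $\delta_n\le\lambda\le n^{-2/(2s+D-2)}$, formula (2.2) gives

$$\psi_n(\lambda)\asymp\frac1{n\lambda\log(1+n^{-1/s}/\lambda)}\quad(D=2),\qquad\psi_n(\lambda)\asymp\frac{\delta_n^2}\lambda\quad(D\ge3).$$

An eigenvalue bound below $\delta_n$ does not improve the rate.

A *strategy* is a sequence of $\mathcal F_i$-measurable portfolios $\tilde w_i\in\mathcal W$. Its average regret on $U$ is

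$$\bar R_n(\tilde w)=\frac1n\sum_{i=1}^nE\{R(\tilde w_i,X_i)I(X_i\in U)\}.$$

**Theorem 2.** *In model (1.1) and in its regression version, for $n\ge n_0$ and all $\lambda\in[0,1]$,*

$$c\,\bar\psi_n(\lambda)\le\inf_{\tilde w}\sup_{\mathcal P(\lambda)}\bar R_n(\tilde w)\le C\bar\psi_n(\lambda).$$

*The strategy (2.6) attains the upper bound. The lower bound also holds over $\mathcal P^*(\lambda)$.*

The upper bound needs no stationarity or mixing. For $s>2$ and $\lambda=0$ it is smaller than $\delta_n$ by a power of $n$. Plug-in smoothing cannot exploit this gap.

**Theorem 3.** *Consider the regression version with $d\ge3$ and $s>2$. Suppose that each $\tilde w_i$ minimizes $w^{\mathrm T}\tilde\Sigma_iw$ over $\mathcal W$, where*

$$\tilde\Sigma_i=\sum_{l,l'<i}Q_{ll'}Y_lY_{l'}^{\mathrm T}$$

*and the symmetric matrix $Q$ is any measurable function of $n,i,X_1,\dots,X_i$. Then $\sup_{\mathcal P^*(0)}\bar R_n(\tilde w)\ge c\,\delta_n$ for $n\ge n_0$. This holds even if $f$ is known to vanish.*

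The theorem covers direct, residual-based and difference-based smoothers of any degree, with kernels and bandwidths chosen from the design. We do not claim it for (1.1), where the design contains the responses.

## 4. Application

HTY analyzed two exchange rates with one lag, so that $d=D=2$. Write the returns as $Y_i=(A_i+G_i,A_i-G_i)^{\mathrm T}$, with a common movement $A_i$ and a spread $G_i$. Consider the model

$$\begin{pmatrix}A_i\\G_i\end{pmatrix}\Big|\,\mathcal F_i\sim\mathcal N\left\{0,\begin{pmatrix}1&\theta\\\theta&\gamma+a|Y_{i-1}|^2\end{pmatrix}\right\},\qquad\theta^2<\gamma\le1,\tag{4.1}$$

where $Y_0=0$ and $a\in(0,1/4]$ is known. This is a multivariate ARCH(1) model of the type introduced by Engle and Kroner (1995). The two rates move almost together after a calm day and may separate after a turbulent one.

**Proposition 4.1.** *In the two-parameter family (4.1), the minimax regret at $x=0$ is of order $(n\log n)^{-1/2}$, with constants depending on $a$. The nonparametric rule (2.4) with $s=3$ and $\lambda=0$ attains this order.*

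At this state, therefore, knowing the parametric form improves the worst-case regret by at most a constant factor. The bandwidth, on the other hand, affects the rate.

**Proposition 4.2.** *Let $d=2$ and $s=2$ in (1.1). Consider the local linear estimator of HTY, with a bounded, compactly supported probability density as kernel and bandwidth $h_n=\beta n^{-1/(4+D)}$. For large $n$, the expected regret at $x$ of its plug-in portfolio has supremum at least $cn^{-2/(4+D)}$ over $\mathcal P^*(0)$. Here $c$ also depends on $\beta$ and the kernel.*

For two series and one lag, the tuning of HTY thus has worst-case regret at least of order $n^{-1/3}$. Rule (2.4) with $s=2$ shrinks the bandwidth from $n^{-1/6}$ to $n^{-1/4}$ and achieves $n^{-1/2}$. Any smoothness beyond two gains a further factor $\sqrt{\log n}$, and no more.

## 5. Proofs

We first bound the regret by an estimation error that is weighted on one side by the volatility (Lemma 5.1). With a design lemma (Lemma 5.2), this gives the upper bounds. Lemma 5.3 supplies autoregressions for the lower bounds. These use the methods of Le Cam and Assouad, together with Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ (Tsybakov, 2009, Chapter 2).

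Let $w^*$ minimize $w^{\mathrm T}\Sigma w$ over $\mathcal W$. Its first-order condition gives

$$(w-w^*)^{\mathrm T}\Sigma(w-w^*)\le w^{\mathrm T}\Sigma w-w^{*\mathrm T}\Sigma w^*,\qquad w\in\mathcal W.\tag{5.1}$$

This is the usual convexity inequality for squared loss (Lee et al., 1998).

**Lemma 5.1.** *Let $\Sigma\succeq\lambda I_d$, $t\ge\lambda\ge0$, $t>0$, and put $\Sigma_t=\Sigma+tI_d$. Let $\tilde w$ minimize $w^{\mathrm T}\tilde\Sigma w$ over $\mathcal W$, where $\tilde\Sigma$ is symmetric. Then its regret under $\Sigma$ satisfies*

$$R\le t-\lambda+8\|\Sigma_t^{-1/2}(\tilde\Sigma-\Sigma)\|^2.$$

**Proof.** Put $v=\tilde w-w^*$. Since $|v|^2\le2$, inequality (5.1) gives $v^{\mathrm T}\Sigma_tv\le2R+2(t-\lambda)$. The optimality of $\tilde w$ and the bound $|\tilde w+w^*|\le2$ give

$$R\le-v^{\mathrm T}(\tilde\Sigma-\Sigma)(\tilde w+w^*)\le\tfrac14v^{\mathrm T}\Sigma_tv+4\|\Sigma_t^{-1/2}(\tilde\Sigma-\Sigma)\|^2.$$

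Combine the two inequalities. □

The kernel (2.1) may put almost all its mass near zero, so the monomials have to be rescaled. Put $\kappa=h^D/\{(t+h^r)V\}$. Let $F(u)$ have the components $F_0=1$ and $F_\alpha(u)=\kappa^{-1/2}(u/h)^\alpha$, for multi-indices $\alpha$ of order $1,\dots,\ell$. Define

$$H_i=\frac{K(u_i)}{nV}F(u_i)F(u_i)^{\mathrm T},\qquad\hat H=\sum_iH_i.$$

When $\hat H$ is invertible,

$$W_i=F(0)^{\mathrm T}\hat H^{-1}F(u_i)\frac{K(u_i)}{nV}.\tag{5.2}$$

**Lemma 5.2.** *Under (B3), $E\operatorname{Tr}\hat H\le C$, and the event $\Omega=\{cI\preceq\hat H\preceq CI\}$ has probability at least $1-C\psi_n$.*

**Proof.** Since $tV\le Ch^D$, we have $1/n\le1/(nh^D)\le C\psi_n$. The function $y^2/(t+y^r)$ increases in $y\ge0$. Hence

$$K(u)F_\alpha(u)^2/V\le h^{-D}I(|u|\le h),\qquad\alpha\ne0.\tag{5.3}$$

Also $K/(nV)\le\psi_n$. Therefore $\|H_i\|=\operatorname{Tr}H_i\le C\psi_n$.

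Let $H=V^{-1}\int KFF^{\mathrm T}$. By (5.3), $H\preceq CI$. For a polynomial $p=\sum_\alpha b_\alpha F_\alpha$, equivalence of norms on polynomials gives

$$b^{\mathrm T}Hb\ge\kappa\int_{|y|\le1}p(hy)^2\,\mathrm dy\ge c\sum_{\alpha\ne0}b_\alpha^2.$$

The triangle inequality in $L_2(K/V)$ and (5.3) give $|b_0|\le(b^{\mathrm T}Hb)^{1/2}+C\sum_{\alpha\ne0}|b_\alpha|$. Thus $H\succeq cI$.

For $i>q$ put $\bar H_i=E(H_i\mid\mathcal F_{i-q})$. By (B3),

$$L^{-1}I(X_{i-q}\in\mathcal K)H\preceq n\bar H_i\preceq LH.$$

It follows that $E\operatorname{Tr}\hat H\le C$, and that $cI\preceq\sum_{i>q}\bar H_i\preceq CI$ outside an event of probability $L/n$. The sum $\sum_{i>q}(H_i-\bar H_i)$ splits into $q$ martingales according to the residue of $i$ modulo $q$. Its mean squared norm is therefore at most $q\sum_iE\|H_i\|^2\le C\psi_n$. The first $q$ matrices $H_i$ are bounded and positive semidefinite. Chebyshev's inequality finishes the proof. □

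We now construct the least favorable models. Fix a smooth function $\varphi:\mathbb R^D\to[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$. Put $\chi(z)=\varphi\{(z-x)/2\}$.

For $0<t\le1$, let $g_0(z)$ be either $t$ or $t+|z-x|^2$, and put $g=\chi g_0+1-\chi$. Let $\theta$ be a function with $|\theta|\le t/4$ that vanishes for $|z-x|\ge2$. The model $P_\theta$ is

$$Y_i=f_0+(A_i+G_i,\ A_i-G_i,\ \zeta_{i3},\dots,\zeta_{id})^{\mathrm T},\qquad\begin{pmatrix}A_i\\G_i\end{pmatrix}\Big|\,\mathcal F_i\sim\mathcal N\left\{0,\begin{pmatrix}1&\theta\\\theta&g\end{pmatrix}(X_i)\right\},$$

where the $\zeta_{ij}$ are independent standard normal variables.

In the regression version take $f_0=0$. For (1.1), let $\mathcal B\subset\mathbb R^d$ be a ball containing all points within distance two of one of the $m$ blocks of $x$. Choose the constant $f_0$ so that $Y_i\in\mathcal B$ implies $G_i\ge1$.

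**Lemma 5.3.** (i) *The model $P_\theta$ has $\Sigma\succeq tI_d$. It satisfies (B3) with $\mathcal K=\mathbb R^D$ and a constant not depending on $t$ or $\theta$.*

(ii) *If $\theta'=-\theta$ on a set $J\subset U$ and $\theta'=\theta$ elsewhere, then*

$$\mathrm{KL}(P_\theta,P_{\theta'})\le C\Big(\sup\theta^2/t+n\int_J\theta^2/g\Big).$$

(iii) *For $z\in J$ and $w\in\mathcal W$, the regrets in these two models satisfy*

$$R(w,z)+R'(w,z)\ge\frac{2\theta(z)^2}{(d-1)^2g(z)}.$$

**Proof.** (i) Since $g\ge t$, the covariance matrix of $(A_i,G_i)$ has eigenvalues at least $3t/4$. Those of $(Y_{i1},Y_{i2})$ are twice as large, so $\Sigma\succeq tI_d$.

Condition (B3) needs proof only for (1.1). On $\mathcal B$, the conditional density of $Y_i$ is at most $Cg^{-1/2}e^{-1/(2g)}\le C$. Since $U\subset\mathcal B^m$, this gives the upper bound. For the lower bound, note that

$$P(Y_i\notin\mathcal B\mid\mathcal F_i)\ge P(G_i\le0\mid\mathcal F_i)=1/2.\tag{5.4}$$

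If $Y_i\notin\mathcal B$, then $X_{i+1},\dots,X_{i+m}$ are at distance more than two from $x$, where $g=1$ and $\theta=0$. On this event, $X_{i+m+1}$ has a fixed nondegenerate normal law given $\mathcal F_{i+1}$. This proves (B3) for $q=m+1$, and by conditioning for every larger $q$.

(ii) At a state in $J$, the divergence between the two conditional laws is $2\theta^2/(g-\theta^2)\le3\theta^2/g$. Elsewhere it is zero. Apply the chain rule, using (i) for $i>q$.

(iii) Put $p=w_1+w_2$ and $b=w_1-w_2$. The two portfolio variances are

$$p^2+\sum_{j\ge3}w_j^2+gb^2\pm2\theta pb.$$

Their sum is at least $2/(d-1)$. The choice $p=w_3=\dots=w_d=1/(d-1)$, $b=\mp\theta p/g$ is feasible because $|\theta|\le g$. It has variance $1/(d-1)-\theta^2/\{(d-1)^2g\}$. □

**Proof of Theorem 1.** *Upper bound.* Put $Z_i=Y_i-f(x)$ and $\Sigma_t=\Sigma(x)+tI_d$. The conditional second moment of $Z_i$ is $M(X_i)$, where

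$$M(z)=\Sigma(z)+\{f(z)-f(x)\}\{f(z)-f(x)\}^{\mathrm T}.$$

This function has bounded Hölder norm of order $s$, and $M(x)=\Sigma(x)$. In particular $\|M(x+u)+M(x-u)-2M(x)\|\le C|u|^r$. Since $M(x-u)\succeq0$, we obtain a matrix form of Glaeser's (1963) inequality:

$$M(x+u)\preceq2\Sigma(x)+C|u|^rI_d,\qquad|u|\le1.\tag{5.5}$$

By (B1), $E\{(v^{\mathrm T}Z_i)^4\mid\mathcal F_i\}\le C\{v^{\mathrm T}M(X_i)v\}^2$ for every $v$. Consider the $d\times(d+1)$ matrix $T_i=\Sigma_t^{-1/2}Z_i(1,Z_i^{\mathrm T})$. For $|u_i|\le h$, the Cauchy–Schwarz inequality and (5.5) give

$$E(\|T_i\|^2\mid\mathcal F_i)\le C\operatorname{Tr}\{\Sigma_t^{-1}M(X_i)\}\le C\Big(1+\frac{|u_i|^r}t\Big)=\frac C{tK(u_i)}.\tag{5.6}$$

The conditional mean of $T_i$ is $\tau(X_i)$, where $\tau(z)=\Sigma_t^{-1/2}(f(z)-f(x),M(z))$. Put $\Xi=\|\sum_iW_iT_i-\tau(x)\|$. We bound its bias part and its stochastic part on $\Omega$.

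On $\Omega$ the weights reproduce polynomials of degree $\ell$. By (5.2) and $|F|\ge1$, they also satisfy $\sum_i|W_i|\le C\operatorname{Tr}\hat H\le C$. Taylor's formula then gives

$$\Big\|\sum_iW_i\tau(X_i)-\tau(x)\Big\|^2\le Ch^{2s}/t=C\psi_n.$$

By (5.2), the stochastic part $\sum_iW_i\{T_i-\tau(X_i)\}$ is a linear combination of the martingales

$$S_\alpha=\sum_i\frac{K(u_i)F_\alpha(u_i)}{nV}\{T_i-\tau(X_i)\},$$

with coefficients that are bounded on $\Omega$. From (5.6) and Lemma 5.2,

$$E\|S_\alpha\|^2\le\frac C{ntV}E\operatorname{Tr}\hat H\le C\psi_n.$$

Hence $E\{\Xi^2I(\Omega)\}\le C\psi_n$.

Let $b=\sum_iW_iZ_i$. On $\Omega$ we have $\sum_iW_i=1$, so

$$\hat\Sigma-\Sigma(x)=\sum_iW_iZ_iZ_i^{\mathrm T}-M(x)-bb^{\mathrm T}.$$

Here $|\Sigma_t^{-1/2}b|\le\Xi$ and $|b|\le C\Xi$. If $\Xi\le1$, Lemma 5.1 yields $R(\hat w,x)\le\psi_n+C\Xi^2$. The same holds if $\Xi>1$, because the regret is bounded. By Lemma 5.2, the complement of $\Omega$ contributes at most $C\psi_n$.

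*Lower bound.* Take $t,h$ from (2.2), $g_0=t+|z-x|^2$, and the two functions

$$\theta(z)=\pm\epsilon h^s\varphi\{(z-x)/h\},\qquad0<\epsilon\le1/4.$$

Since $h^s\le t$, Lemma 5.3(i) shows that both models belong to $\mathcal P^*(\lambda)$. For $|u|\le h$ we have $t+|u|^r\le2(t+|u|^2)$; when $s\le2$, this follows from $|u|^s\le t$. Lemma 5.3(ii) therefore bounds the divergence by $C\epsilon^2(\psi_n+nh^{2s}V)\le C\epsilon^2$.

Choose $\epsilon$ so that the total variation distance is at most $1/2$. By Lemma 5.3(iii), the two expected regrets of any estimator sum to at least $\epsilon^2\psi_n/(d-1)^2$. □

**Proof of Theorem 2.** *Upper bound.* Suppose $X_i\in U$, and evaluate all functions at $X_i$. Put $e=Y_i-f$, $b_k=w_k^{\mathrm T}(f-f_k)$ and $\mathcal L_i^*=(w^{*\mathrm T}e)^2$. Then

$$\mathcal L_{ik}-\mathcal L_i^*=\{(w_k-w^*)^{\mathrm T}e+b_k\}\{(w_k+w^*)^{\mathrm T}e+b_k\}.$$

The conditional mean of this difference is $\mathcal E_{ik}=R(w_k,X_i)+b_k^2$. By (B1), the Cauchy–Schwarz inequality and (5.1), its conditional second moment is at most $C_0\mathcal E_{ik}$.

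Set $\mathcal E_{ik}=0$ if $X_i\notin U$, and let $\bar{\mathcal E}_i=\sum_k\pi_{ik}\mathcal E_{ik}$. Then

$$E(\Delta_{ik}\mid\mathcal F_i)=\mathcal E_{ik}-\bar{\mathcal E}_i,\qquad E(\Delta_{ik}^2\mid\mathcal F_i)\le2C_0(\mathcal E_{ik}+\bar{\mathcal E}_i).\tag{5.7}$$

For every real $y$ we have $e^{y-y^2}\le1+y+y^2$. For $y\ge-1/2$ this follows from $y-y^2\le\log(1+y)$, and otherwise the left side is below $3/4$. Since $\sum_j\pi_{ij}\Delta_{ij}=0$, the normalizing constant in (2.6) is at most $\exp(\eta^2\sum_j\pi_{ij}\Delta_{ij}^2)$. The inequality $\pi_{n+1,k}\le1$ now gives, for every $k$,

$$-\eta\sum_i\Delta_{ik}\le\log N+\eta^2\sum_i\Big(\Delta_{ik}^2+\sum_j\pi_{ij}\Delta_{ij}^2\Big).$$

Take expectations, apply (5.7), and choose $\eta=1/(12C_0)$. This yields

$$\sum_iE\bar{\mathcal E}_i\le C\log N+3\sum_iE\mathcal E_{ik}.$$

Here $\log N\le C\bar h^{-D}=Cn\bar\psi_n$. For the net element nearest to $(f,\Sigma)$, Lemma 5.1 gives $\mathcal E_{ik}\le\bar t-\lambda+C\bar h^{2s}/\bar t\le C\bar\psi_n$. Finally, convexity gives $R(\hat w_i,X_i)I(X_i\in U)\le\bar{\mathcal E}_i$.

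*Lower bound.* Place at least $c\bar h^{-D}$ disjoint balls $J_j$, with radius $\bar h$ and centers $x_j$, inside $U$. Let $J_j'$ be the concentric balls of half the radius, and put $\varphi_j(z)=\varphi\{(z-x_j)/\bar h\}$. Use Lemma 5.3 with $g_0=t=\bar t$ and

$$\theta_\omega=\epsilon\bar h^s\sum_j\omega_j\varphi_j,\qquad\omega_j=\pm1.$$

These models belong to $\mathcal P^*(\lambda)$. Let $P,P'$ correspond to sign vectors that differ only at $j$. Their divergence is at most $C\epsilon^2\bar\psi_n(1+n\bar h^D)\le C\epsilon^2$. Choose $\epsilon$ so that their total variation distance is at most $1/4$.

For $i\ge m+2$, the restrictions of $P$ and $P'$ to $\mathcal F_i$ satisfy

$$(P\wedge P')(X_i\in J_j')\ge c\bar h^D.\tag{5.8}$$

Indeed, by (5.4), the minimum of the two laws of $(Y_1,\dots,Y_{i-m-1})$ gives mass at least $1/4$ to $\{Y_{i-m-1}\notin\mathcal B\}$. On that event $X_i$ has the same fixed normal conditional law in both models. In the regression version, (5.8) holds because $X_i$ is independent of the past.

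By (5.8) and Lemma 5.3(iii), the two expectations of $R(\tilde w_i,X_i)I(X_i\in J_j')$ sum to at least $c\bar h^D\bar\psi_n$. Average over $\omega$, sum over $j$, and average over $i$. □

**Proof of Theorem 3.** We let the nearly riskless direction rotate with the state. Put $t=\delta_n$, $h=t^{1/s}$ and $\epsilon=1/(2d)$. Define $J_j,J_j',\varphi_j$ as above, with $h$ in place of $\bar h$.

Let $\mathbf 1=(1,\dots,1)^{\mathrm T}$, and fix orthonormal vectors $e_1,e_2$ in $\mathbf 1^\perp$. For $k\in\{1,\dots,D\}$ and a sign vector $\omega$, define on $\mathbf 1^\perp$

$$\nu(z)=e_1\cos z_k+e_2\sin z_k,\qquad\Gamma=I-(1-t)\nu\nu^{\mathrm T},\qquad\beta=\epsilon\sum_j\omega_j\varphi_j\nu.$$

Given the design, let $G_l\sim\mathcal N\{0,\Gamma(X_l)\}$ in $\mathbf 1^\perp$ and $\zeta_l\sim\mathcal N(0,1)$ be independent, and put

$$A_l=\beta(X_l)^{\mathrm T}G_l+\zeta_l,\qquad Y_l=A_l\mathbf 1+G_l.$$

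The volatility matrix is a linear function of $\Gamma$, $\Gamma\beta=t\beta$ and $1+t|\beta|^2$. Since $t=h^s$, the model belongs to $\mathcal P^*(0)$. The regret of $w=\mathbf 1/d+v$ is

$$(v+\beta)^{\mathrm T}\Gamma(v+\beta)\ge t|v+\beta|^2.\tag{5.9}$$

Give $(k,\omega)$ the uniform prior and fix $i$. With probability at least $c$, the state $z=X_i$ lies in some $J_j'$. For that $j$ put

$$\Lambda=\sup_{y\in\mathbb R^D}\sum_{l<i}\frac{t^2I(X_l\in J_j)}{t+|X_l-y|^2}.$$

For fixed $y$, the summands are at most $t$, and the sum has mean at most $Cnt^2V(t,h)=C$. By projection we may restrict $y$ to $J_j$. Passing to a $\sqrt t$-net, with at most $Ct^{-D/2}$ points, costs a factor of three. Bernstein's inequality and a union bound show that $\Lambda\le C$ with probability at least $1/2$.

Condition on such a design. It suffices to find one $k$ for which the regret is at least $\epsilon^2t/d$ with probability at least $c$, over $\omega$ and the noise. If $Q=0$, the portfolio does not depend on $\omega_j$, and this follows from (5.9). Assume therefore that $Q\ne0$.

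Let $\mathbf G$ have rows $G_l^{\mathrm T}$ and let $\mathbf A$ have entries $A_l$, for $l<i$. Up to a constant, the estimated variance is $2v^{\mathrm T}\tilde c+v^{\mathrm T}\tilde\Gamma v$, where

$$\tilde c=\mathbf G^{\mathrm T}Q\mathbf A,\qquad\tilde\Gamma=\mathbf G^{\mathrm T}Q\mathbf G.$$

For each $k$, choose a unit eigenvector $a\in\mathbf 1^\perp$ of $E\tilde\Gamma$ with $a^{\mathrm T}\nu(z)\ge(d-1)^{-1/2}$. It does not depend on $\omega$. Put

$$\mathbf y=Q\mathbf Ga,\qquad\sigma_k^2=E|\mathbf y|^2>0,\qquad T=|\tilde\Gamma a-(a^{\mathrm T}\tilde\Gamma a)a|.$$

Suppose the regret of the minimizer $\tilde v$ is below $\epsilon^2t/d$. Then (5.9) gives $|\tilde v|<1/d$ and $\omega_ja^{\mathrm T}\tilde v<0$. The minimum is thus in the relative interior of the simplex, so $\tilde c+\tilde\Gamma\tilde v=0$ and $\tilde\Gamma\succeq0$. Consequently

$$\omega_ja^{\mathrm T}\tilde c\ge-T.\tag{5.10}$$

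We show that, for a suitable $k$, (5.10) fails with probability at least $c$. Write

$$\omega_ja^{\mathrm T}\tilde c=S+S'+|\mathbf y|Z,\qquad S=\epsilon\sum_l\mathbf y_l\,\varphi_j(X_l)\nu(X_l)^{\mathrm T}G_l,$$

where $S'$ collects the other bumps. Given $\mathbf G$, the variable $S'$ is symmetric and $Z$ is an independent standard normal variable. Hence, given $\mathbf G$, (5.10) fails with probability at least

$$\tfrac12\Phi\{-(|S|+T)/|\mathbf y|\},\tag{5.11}$$

where $\Phi$ is the standard normal distribution function.

If $(\mathbf y,\mathbf y')$ is centered and jointly normal with $\operatorname{Cov}(\mathbf y')\preceq I$, Wick's formula gives $\operatorname{Var}(\mathbf y^{\mathrm T}\mathbf y')\le2E|\mathbf y|^2$. Thus $\operatorname{Var}S\le2\sigma_k^2$. For a unit vector $b\perp a$, the variable $b^{\mathrm T}\tilde\Gamma a=\mathbf y^{\mathrm T}\mathbf Gb$ has mean zero by the choice of $a$. Hence $ET^2\le2d\sigma_k^2$.

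It remains to bound $ES$. Since $\Gamma\nu=t\nu$,

$$|ES|\le t\sum_{X_l\in J_j}|Q_{ll}|.$$

We can write $(a^{\mathrm T}\nu(z'))^2\le\cos^2(z_k'-y_k)$ for all $z'$, with some $y_k$ satisfying $|y_k-z_k|\le\pi/2$. For large $n$ and $z'\in J_j$, this gives $a^{\mathrm T}\Gamma(z')a\ge c\{t+(z_k'-y_k)^2\}$. Moreover $\sigma_k^2\ge\sum_lQ_{ll}^2\,a^{\mathrm T}\Gamma(X_l)a$. With $y=(y_1,\dots,y_D)$, summing over $k$ yields

$$\sum_k\sigma_k^2\ge c\sum_{X_l\in J_j}Q_{ll}^2(t+|X_l-y|^2).$$

Choose the $k$ with the largest $\sigma_k$. The Cauchy–Schwarz inequality then gives $(ES)^2\le C\Lambda\sigma_k^2\le C\sigma_k^2$.

Since $E|\mathbf y|^4\le3\sigma_k^4$, the Paley–Zygmund inequality gives $|\mathbf y|^2\ge\sigma_k^2/2$ with probability at least $1/12$. By Markov's inequality, $|S|+T\le C\sigma_k$ outside an event of probability $1/24$. The expectation of (5.11) is therefore at least $c$. Averaging over $k$, the design and $i$ proves the theorem. □

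**Proof of Proposition 4.1.** Conditions (B1) and (B2) are immediate. We verify (B3) with $q=3$, uniformly in $(\gamma,\theta)$. Write

$$G_i=\theta A_i+(\gamma-\theta^2+a|X_i|^2)^{1/2}\zeta_i,$$

where all $A_i,\zeta_i$ are independent standard normal variables. The transition density from $z$ is at most $C/|z|$. From $|X_{i+1}|^2=2(A_i^2+G_i^2)$ we get

$$|X_{i+1}|^2\ge|A_i|\,|G_i-\theta A_i|\ge\sqrt a\,|A_i\zeta_iA_{i-1}|.$$

Thus $E(|X_{i+1}|^{-1}\mid\mathcal F_{i-1})\le C$, and the three-step density is bounded.

Let $\mathcal K=\{z:|z|^2\le20\}$. If $X_{i-1}\in\mathcal K$, then $1\le|X_{i+1}|\le C$ with conditional probability at least $c$. From such states the transition density is at least $c$ on $U$.

Next, $(E|X_{i+1}|^4)^{1/2}\le4\sqrt3+2\sqrt3\,a(E|X_i|^4)^{1/2}$, so the fourth moments are bounded. Also $E(|X_{i+1}|^2\mid\mathcal F_i)\le4+|X_i|^2/2$. Sum this inequality and apply Chebyshev's inequality to the martingale part. We obtain $\sum_{i\le n}|X_i|^2\le10n$ outside an event of probability $C/n$, and then at least half the states lie in $\mathcal K$. This proves (B3), and Theorem 1 gives the upper bound.

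For the lower bound take $\gamma=(n\log n)^{-1/2}$ and $\theta=\pm\epsilon\gamma$. By the density bound, the divergence is at most

$$C\epsilon^2\gamma^2\sum_iE(\gamma+|X_i|^2)^{-1}\le C\epsilon^2\gamma^2\{3/\gamma+n\log(1/\gamma)\}\le C\epsilon^2.$$

By the calculation in Lemma 5.3(iii), the two regrets at zero sum to at least $2\epsilon^2\gamma$. Choose $\epsilon$ small and conclude as in Theorem 1. □

**Proof of Proposition 4.2.** Use $P_\theta$ with $g_0=t=h_n^2$ and

$$\theta(z)=\rho^2t\,\chi(z)\big[2\varphi\{(z-x)/(\rho h_n)\}-1\big],\qquad0<\rho\le1/2.$$

This model belongs to $\mathcal P^*(0)$, and its design bounds do not depend on $\rho$. The martingale argument of Lemma 5.2 applies to the ordinary local linear design matrix and to the number of states within distance $\rho h_n$ of $x$. With probability tending to one, it gives

$$\sum_iW_i=1,\qquad\sum_{|u_i|\le\rho h_n}|W_i|\le C\rho^D.$$

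For a small fixed $\rho$, it follows that $\sum_iW_i\theta(X_i)\le-\rho^2t/2$.

The estimated covariance of $A$ and $G$ differs from this sum by a martingale part, as in the proof of Theorem 1, and a product of local means. Both are $O_p\{(t/(nh_n^D))^{1/2}\}=o_p(t)$. The estimate is therefore negative with probability tending to one.

On that event the plug-in portfolio has $b=w_1-w_2\ge0$, since otherwise $-b$ would have a smaller estimated variance. Its true variance at $x$ is $1+2\rho^2tb+tb^2\ge1$, whereas the minimum is $1-\rho^4t$. □
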